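# Half-Exponential Deviation Bounds for Random-Effects Variances in Unbalanced Linear Mixed-Effects Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of one random-effects variance in a Gaussian linear mixed-effects model with independent random effects and unequal cluster sizes. Chang, Huang and Ing showed that the maximum likelihood (ML) estimator of a zero variance converges in probability at a rate set by the largest cluster. We determine how far such rates extend to moments and tails. In orthogonal designs with fixed numbers of effects and of clusters (at least four), the mean squared error of ML at zero is governed, up to logarithms, by the geometric mean of the four largest clusters.

Our main result concerns all estimators. Suppose that the squared error, in units of the Cramér–Rao bound, is at most $g(x)$ with probability at least $1-e^{-x}$ for every $x\ge1$, with the same $g$ for all parameters and all numbers and sizes of clusters. Then $g\circ g$ must, up to constants, grow at least exponentially. Conversely, in designs with bounded variance inflation and enough residual degrees of freedom, an explicit estimator attains $g(x)=Ch(Cx)$, where $h(h(x))=e^x$. Its mean squared error is within a constant of the Cramér–Rao bound, and it retains the chi-square confidence interval for a fixed number of clusters.

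## 1. Introduction

Clustered data are seldom balanced, and it is common for one school, hospital or study to be much larger than the others. Classical theory for the ML estimators of random-effects variances lets the number of clusters $m$ diverge [1, 2]. Lyu and Welsh [3] let the cluster sizes diverge as well.

Chang, Huang and Ing [4] developed a theory in which $m$ may be fixed or growing and no balance is assumed. For a positive variance, they showed that the ML estimator is close to the mean square of the realized effects, which gives a chi-square confidence interval. For a zero variance, they obtained the rate $O_p(n_{\max}^{-\ell})$. Here $n_{\max}$ is the largest cluster size, and the squared norm of the covariate in cluster $i$ is of order $n_i^\ell$. Thus one large cluster is enough for a fast rate. These are statements in probability. Risk calculations require moment bounds, and simultaneous statements about many effects require tail bounds.

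Later work has dealt mainly with confidence regions. Zhang, Ekvall and Molstad [5] and Ekvall and Bottai [6] obtained score-based regions whose asymptotic coverage is uniform near the boundary; see also Shedden and Ekvall [7]. For point estimation, Rukhin [8, 9] studied quadratic risk and minimaxity in the closely related model of meta-analysis. We know of no result that identifies the tail bounds that a point estimator can satisfy in all unbalanced designs.

In this article, we identify these bounds. We first show that the rate of [4] does not extend to any moment of order above $1/2$. We then prove that no estimator has sub-exponential, or even stretched-exponential, errors on the Cramér–Rao scale uniformly over designs. A bound $g(x)$ on the squared standardized error at confidence $1-e^{-x}$ must satisfy
$$g(34\,g(x))\ge e^{4x}/22,\qquad x\ge2 .$$
Finally, we show that this condition is also sufficient, up to constants, for continuous $g(x)\ge x^4$. Sufficiency holds over a class of designs that contains those of [4]. The limit of improvement is therefore a half-exponential function, meaning a solution of $h(h(x))=e^x$ [10].

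Several ideas come from earlier work. Devroye, Lerasle, Lugosi and Oliveira [11] distinguished estimators tuned to one confidence level from estimators valid at all levels, and separated the two in nonparametric mean estimation. Our estimator combines confidence bounds across levels, as in their construction and Lepski's method [12]. The lower bound is a two-point argument in the spirit of Brown and Low [13]. Kester and Kallenberg [14] showed that large-deviation optimal estimators need not exist in curved exponential families. Bounding likelihood ratios through affinities is the method of Ibragimov and Has'minskii [15]. To our knowledge, the composition condition, its attainability and the moment formula for ML are new.

Section 2 gives the model and the conditions, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the supplementary material that follows the references.

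## 2. Linear Mixed-Effects Models

We observe
$$\mathbf y_i=\mathbf X_i\boldsymbol\beta+\mathbf Z_i\mathbf b_i+\boldsymbol\epsilon_i,\qquad i=1,\dots,m, \tag{1}$$
where $\mathbf X_i$ is $n_i\times p$ and $\mathbf Z_i$ is $n_i\times q$, with columns $\mathbf z_{i,l}$. The vectors $\mathbf b_i\sim N(\mathbf 0,\mathrm{diag}(\sigma_1^2,\dots,\sigma_q^2))$ and $\boldsymbol\epsilon_i\sim N(\mathbf 0,v^2\mathbf I)$ are all independent. The parameters $\boldsymbol\beta$, $\sigma_l^2\ge0$ and $v^2>0$ are unknown. A *design* is a choice of $m$ and of the nonrandom matrices $\mathbf X_i,\mathbf Z_i$. Put $N=\sum_i n_i$.

Fix an index $k$, and write $\sigma^2=\sigma_k^2$ and $\lambda_i=\|\mathbf z_{i,k}\|^2$. Label the clusters so that $\lambda_1\ge\dots\ge\lambda_m>0$. We measure errors in units of
$$\omega=\Big\{\sum_{i=1}^m(\sigma^2+v^2/\lambda_i)^{-2}\Big\}^{-1/2}. \tag{2}$$
The Cramér–Rao bound for $\sigma^2$ is $2\omega^2$ when $\boldsymbol\beta$, $v^2$ and the other random effects are known. At $\sigma^2=0$ we have $\omega\le v^2/\lambda_1$, so $\omega$ is at least as small as the rate of [4]. We always have $\sigma^2\le m^{1/2}\omega$.

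Let $\mathbf X$ stack the $\mathbf X_i$, let $\mathbf Z=\mathrm{diag}(\mathbf Z_1,\dots,\mathbf Z_m)$, and put $\mathbf W=(\mathbf X,\mathbf Z)$ and $\nu=N-p-mq$. For $B\ge1$, let $\mathcal D(B)$ be the class of designs that satisfy the following conditions.

**(C1)** The matrix $\mathbf W$ has full column rank. The block $\mathbf V$ of $(\mathbf W'\mathbf W)^{-1}$ that corresponds to $(b_{1,k},\dots,b_{m,k})$ satisfies $\mathbf V\preceq B\,\mathrm{diag}(1/\lambda_1,\dots,1/\lambda_m)$.

**(C2)** $\sum_i\lambda_i\le B\nu\lambda_m$.

Condition (C1) bounds the variance inflation caused by the other covariates. Condition (C2) supplies enough residual degrees of freedom, and it implies $m\le B\nu$.

These conditions cover (A0)–(A3) of [4], with the remainders there read uniformly in the indices and $n_{\min}\to\infty$. Indeed, Gershgorin's theorem shows that the normalized Gram matrix of each $(\mathbf X_i,\mathbf Z_i)$ is eventually at least $\mathbf I/2$. Also $\sum_i\lambda_i=O(N)$, $\nu\sim N$ and $\lambda_m\to\infty$. Such designs therefore lie in $\mathcal D(2)$ eventually, and they satisfy $m/\nu\to0$.

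Let $\tilde{\mathbf b}$ be the coefficients of $\mathbf z_{1,k},\dots,\mathbf z_{m,k}$ in the least squares regression of the stacked response on $\mathbf W$. Let $\tilde v^2$ be the residual mean square. These statistics are independent, and
$$\tilde{\mathbf b}\sim N(\mathbf 0,\sigma^2\mathbf I+v^2\mathbf V),\qquad \nu\tilde v^2/v^2\sim\chi^2_\nu. \tag{3}$$

## 3. Moment and Deviation Properties

### 3.1. Moments of the ML estimator

Let $\hat\sigma^2$ be the estimator of $\sigma^2$ given by a global maximizer of the likelihood of (1). Call a design *orthogonal* if $\mathbf X$ has full column rank, each $\mathbf Z_i'\mathbf Z_i$ is diagonal, and each $\mathbf X_i'\mathbf Z_i$ is zero.

**Theorem 1.** *Fix $m,p,q$ and the parameters, with $\sigma^2=0$. Consider orthogonal designs with $1\le\|\mathbf z_{i,l}\|^2\le N$ for all $i,l$, and let $N\to\infty$. For $\mu>0$, put*
$$j=\min(\lceil2\mu\rceil,m),\qquad M_\mu=\lambda_j^{-\mu}\prod_{i=1}^{j}(\lambda_j/\lambda_i)^{1/2}.$$
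*There is a constant $C$ such that, for all large $N$,*
$$(\log N)^{-C}M_\mu\le \mathrm E\{(\hat\sigma^2)^\mu\}\le(\log N)^{C}M_\mu .$$

Note that $M_\mu=\lambda_1^{-\mu}$ for $\mu\le1/2$, in agreement with [4]. For $\mu>1/2$ and $m\ge2$, however, $M_\mu\ge\lambda_1^{-\mu}(\lambda_1/\lambda_2)^{\mu-1/2}$. Up to logarithms, the bias is $(\lambda_1\lambda_2)^{-1/2}$ for $m\ge2$, and the mean squared error is $(\lambda_1\lambda_2\lambda_3\lambda_4)^{-1/2}$ for $m\ge4$.

**Example 1.** Take an orthogonal design with $m=4$, $\|\mathbf z_{i,l}\|^2=n_i$, $n_1=n^2$ and $n_2=n_3=n_4=n$. At $\sigma^2=0$, the rate of [4] and the Cramér–Rao bound both suggest a mean squared error of order $n^{-4}$. The actual order is $n^{-5/2}$, up to logarithms.

### 3.2. A lower bound for all estimators

In this subsection, we ask what any other estimator can achieve. A nondecreasing function $g:[1,\infty)\to[1,\infty)$ is a *deviation bound* for an estimator $T$ in a given design if
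$$\mathrm P\{(T-\sigma^2)^2>g(x)\,\omega^2\}\le e^{-x}\quad\text{for all }x\ge1\text{ and all parameter values}. \tag{4}$$
We call $g$ *attainable* on a class of designs if every design in the class has an estimator with deviation bound $g$. The estimator may depend on the design, but not on $x$.

For comparison, a Gaussian location model permits $g(x)=Cx$. A balanced orthogonal design with known $v^2$ permits $g(x)=Cx^2$, by the usual chi-square inequalities.

**Theorem 2.** *Suppose that, for each pair of integers $\rho\ge m\ge16$, some design with $\lambda_1=\rho\lambda_2$ and $\lambda_2=\dots=\lambda_m$ has an estimator with deviation bound $g$. Then*
$$g(34\,g(x))\ge \tfrac1{22}\,g(x)^2e^{4x}\qquad\text{for all }x\ge2. \tag{5}$$
*In particular, (5) holds if $g$ is attainable on $\mathcal D(B)$.*

Inequality (5) excludes every polynomial and every function $C\exp\{(\log x)^C\}$. The proof compares two parameter values that differ only in $\sigma^2$, so knowledge of the other parameters does not help. Large clusters do not help either, because only the ratios of the $\lambda_i$ matter.

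The mechanism is as follows. Suppose that $\sigma^2=v^2/\lambda_2$. With probability about $(m/\rho)^{1/2}$, the large cluster looks so nearly null that the total log-likelihood ratio against $\sigma^2=0$ is only $O(m)$. Reporting a value near $v^2/\lambda_2$ would be an error of about $\rho$ standard errors if the variance were zero. Reporting a value near zero is an error of about $m^{1/2}$ standard errors. Avoiding the first error at level $e^{-Cm}$ forces the second at level $(m/\rho)^{1/2}$.

### 3.3. An estimator that attains the lower bound

For $s\ge0$, define
$$L(s)=\det(s\mathbf I+\mathbf V)^{-1/2}\exp\Big\{-\frac{\tilde{\mathbf b}'(s\mathbf I+\mathbf V)^{-1}\tilde{\mathbf b}}{2\tilde v^2}\Big\},\qquad w(s)=\big[\mathrm{tr}\{(s\mathbf I+\mathbf V)^{-2}\}\big]^{-1/2}.$$
This is the likelihood of $\sigma^2/v^2$ based on $\tilde{\mathbf b}$, with $\tilde v^2$ in place of $v^2$. Let $\hat s$ be its smallest maximizer, and put $\Lambda(s)=\log\{L(\hat s)/L(s)\}$.

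Given a continuous nondecreasing function $g$ with $g(x)\ge x^4$, put $r(y)=g(y+2)^{1/2}$. Define
$$\check s=\min\Big[\hat s,\ \inf_{s\ge0}\{s+w(s)\,r(\Lambda(s))\}\Big],\qquad \check\sigma^2=\tilde v^2\check s. \tag{6}$$
Thus each candidate $s$ places a cap on the estimate, and the cap loosens as $s$ becomes less likely.

**Theorem 3.** *Let $g$ be continuous and nondecreasing on $[1,\infty)$, with $g(x)\ge x^4$.*

*(i) Suppose that, for some $A\ge1$,*
$$g(A\,g(x))\ge e^{x/A}\qquad\text{for all }x\ge A. \tag{7}$$
*Then $\check\sigma^2$ has deviation bound $Cg(Cx)$ in every design in $\mathcal D(B)$, where $C$ depends only on $A$ and $B$. Conversely, if $Cg(Cx)$ is attainable on $\mathcal D(B)$ for some $C\ge1$, then (7) holds for some $A$.*

*(ii) Fix $m$, $\sigma^2>0$ and $v^2$. Along any sequence of designs in $\mathcal D(B)$ with $\lambda_m\to\infty$,*
$$\check\sigma^2=\frac1m\sum_{i=1}^m b_{i,k}^2+O_p(\lambda_m^{-1/2}).$$

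By part (ii), $m\check\sigma^2/\sigma^2$ converges in distribution to $\chi^2_m$. The fixed-$m$ confidence interval of [4] therefore remains valid with $\check\sigma^2$ in place of the ML estimator.

Continuous increasing solutions of $h(h(x))=e^x$ on $\mathbb R$ exist [10]. Each of them gives a matching pair of bounds.

**Corollary 1.** *Let $h$ be such a solution.*

*(i) The estimator (6) with $g(x)=\max\{h(x),x^4\}$ has deviation bound $Ch(Cx)$ throughout $\mathcal D(B)$. For every $\mu>0$, it satisfies*
$$\mathrm E|\check\sigma^2-\sigma^2|^\mu\le C_\mu\,\omega^\mu$$
*for all designs in $\mathcal D(B)$ and all parameter values. The constants depend only on $h$ and $B$, and on $\mu$ in the case of $C_\mu$.*

*(ii) Every function $g$ that is attainable on $\mathcal D(B)$ satisfies $g(x)>h(x)/34$ for arbitrarily large $x$.*

In Example 1, this estimator has mean squared error $O(n^{-4})$.

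### 3.4. Bounds under weaker requirements

The obstruction in Theorem 2 comes from using one estimator at all confidence levels. At a single prescribed level, the Gaussian order is available.

**Theorem 4.** *There is a constant $C$, depending only on $B$, with the following property. For each design in $\mathcal D(B)$ and each $x\ge1$, some estimator $T_x$ satisfies*
$$\mathrm P\{(T_x-\sigma^2)^2>Cx\,\omega^2\}\le e^{-x}$$
*at all parameter values.*

One may also ask for a light tail only at $\sigma^2=0$, together with a mean squared error of order $\omega^2$ everywhere. The critical exponent is then $1/3$.

**Theorem 5.** *(i) Let $0<\alpha<1/3$, and use $g(x)=x^{2/\alpha}$ in (6). There are $\eta=\eta(\alpha)>0$ and $C=C(\alpha,B)$ such that*
$$\mathrm E(\check\sigma^2-\sigma^2)^2\le C\omega^2,\qquad \mathrm P(\check\sigma^2-\sigma^2>t\omega)\le C\exp(-t^\alpha/C)\quad(t>0), \tag{8}$$
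*at all parameter values, in every design in $\mathcal D(B)$ with $m\le\eta\nu$.*

*(ii) Let $\alpha>1/3$. For all $C,\eta>0$, there is a design in $\mathcal D(1)$ with $m\le\eta\nu$ in which no estimator satisfies (8). This remains true if the tail bound is required only at $\sigma^2=0$.*

## 4. Discussion

The rate of [4] for a zero variance does not carry over to the bias or the mean squared error of ML. The estimator (6) repairs this for all moments at once. Uniformly over designs, the tails of any estimator can be improved only as far as the half-exponential bound.

The lower bound concerns guarantees that hold for all $m$, since the proof at level $x$ uses about $16g(x)$ clusters. This uniformity cannot be dropped: for bounded $m$, the constant estimator $0$ satisfies (4) with $g\equiv m$. Theorem 1, in contrast, holds with $m$ fixed.

We have not settled the endpoint $\alpha=1/3$ of Theorem 5, and Theorem 1 is proved only for orthogonal designs. Like (A3) of [4], condition (C1) excludes a covariate that carries both a fixed and a random effect. In that case the benchmark (2) would have to account for the information lost to $\boldsymbol\beta$.

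# Supplementary Material

Appendix A states five lemmas. Appendix B derives the results of Section 3 from them, and Appendix C proves the lemmas.

## Appendix A. Auxiliary Lemmas

We use the inequalities of Laurent and Massart [16, Lemma 1]. For $y>0$,
$$\mathrm P(\chi_n^2-n\ge2\sqrt{ny}+2y)\le e^{-y},\qquad \mathrm P(n-\chi_n^2\ge2\sqrt{ny})\le e^{-y}. \tag{A.1}$$

Write $\mathbf V=\mathbf O\,\mathrm{diag}(d_1,\dots,d_m)\mathbf O'$ with $\mathbf O$ orthogonal. Put $\mathbf U=\mathbf O'\tilde{\mathbf b}/\tilde v$, $\theta=\sigma^2/v^2$ and $\kappa=\tilde v^2/v^2$. By (3),
$$U_i=(\theta+d_i)^{1/2}\,\xi_i/\sqrt\kappa, \tag{A.2}$$
where $\boldsymbol\xi\sim N(\mathbf 0,\mathbf I_m)$ is independent of $\kappa$. In these coordinates,
$$L(s)=\prod_i(s+d_i)^{-1/2}e^{-U_i^2/\{2(s+d_i)\}},\qquad w(s)^{-2}=\sum_i(s+d_i)^{-2}.$$
Hence $\hat s$, $\Lambda$ and $\check s$ are functions of $\mathbf U$. The score is
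$$S(s)=(\log L)'(s)=\frac12\sum_i\frac{U_i^2-s-d_i}{(s+d_i)^2}. \tag{A.3}$$
It is negative for $s\ge\max_iU_i^2$, so $0\le\check s\le\hat s\le\|\mathbf U\|^2$.

The *canonical model* $P_\theta$ is (A.2) with $\kappa=1$, for arbitrary $d_i>0$. Its likelihood is $L$. We denote its density by $p_\theta$ and its expectation by $E_\theta$. The symbols $\mathrm P$ and $\mathrm E$ continue to refer to (1).

For $0\le s\le u$ and $0<\gamma\le1/2$, put $a_i=(u-s)/(s+d_i)$ and
$$R(s,u)=\frac{u-s}{w(s)}=\Big(\sum_ia_i^2\Big)^{1/2},\qquad K(s,u)=\frac{u-s}{w(u)}=\Big\{\sum_i\frac{a_i^2}{(1+a_i)^2}\Big\}^{1/2},$$
$$H_\gamma(s,u)=\frac12\sum_i\psi_\gamma(a_i),\qquad \psi_\gamma(a)=\log(1+\gamma a)-\gamma\log(1+a).$$
Both $R$ and $K$ decrease in $s$ and increase in $u$. Since $a_i\le R$, we have $R/(1+R)\le K\le R$.

**Lemma 1.** *The function $e^{H_\gamma(s,u)}p_s^\gamma p_u^{1-\gamma}$ is the density of independent centered normal variables with variances in $[s+d_i,u+d_i]$. Moreover,*
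$$e^{-H_\gamma}\le(1+R)^{\gamma/2}(1+\gamma R)^{-1/2},\qquad H_{1/2}\ge K^2/16 .$$

The next lemma controls the likelihood ratio over a whole interval, with constants that do not depend on the design.

**Lemma 2.** *If $R(s,u)\ge1$, then*
$$E_u\sup_{0\le t\le s}\{L(t)/L(u)\}^\gamma\le4e^{-H_\gamma(s,u)}, \tag{A.4}$$
$$E_s\sup_{t\ge u}\{L(t)/L(s)\}^{1-\gamma}\le(3/\gamma)\,e^{-H_\gamma(s,u)}. \tag{A.5}$$
*In addition, for every $s\ge0$,*
$$E_s\sup_{t\ge s}\{L(t)/L(s)\}^{1/2}\le6. \tag{A.6}$$

**Lemma 3.** *Let $r$ be as in (6), and put*
$$\varphi(y)=\Big[\frac{2y+\log\{1+r(y)\}}{r(y)}\Big]^{1/2},\qquad s_y=\min\{s\ge0:\Lambda(s)\le y\}.$$
*For $y\ge1$ and $\theta\ge0$,*
$$P_\theta\{\check s>\theta+r(y)w(\theta)\}\le6e^{-y/2}, \tag{A.7}$$
$$P_\theta\{\check s<\theta-4\sqrt y\,w(\theta)\}\le4e^{-y/2}+4e\sum_{j\ge0}\varphi(2^jy), \tag{A.8}$$
$$P_\theta\{|s_y-\theta|>4\sqrt y\,w(\theta)\}\le10e^{-y/2}. \tag{A.9}$$

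The following lemma transfers such bounds to model (1).

**Lemma 4.** *Consider a design in $\mathcal D(B)$ and a measurable function $\Phi=\Phi(\mathbf U)\ge0$.*

*(i) Let $0<y\le\nu/64$ and $\varepsilon=16m/\nu+8(m/\nu)^{1/2}+8(y/\nu)^{1/2}$, so that $\varepsilon\le25B$. For $J>0$ and either choice of sign,*
$$\mathrm P\big\{\pm(\tilde v^2\Phi-\sigma^2)>B\big(2J+4\sqrt{ym/\nu}\big)\omega\big\}\le e^{\varepsilon y}P_\theta\{\pm(\Phi-\theta)>Jw(\theta)\}+4e^{-y}.$$

*(ii) If $y>\nu/64$ and $\Phi\le\|\mathbf U\|^2$, then $\mathrm P(|\tilde v^2\Phi-\sigma^2|>Cy^2\omega)\le e^{-y}$, where $C$ depends only on $B$.*

The last lemma underlies both impossibility results.

**Lemma 5.** *Let $\rho\ge m\ge16$, $\lambda_1=\rho\lambda_2$, $\lambda_2=\dots=\lambda_m$ and $u=1/\lambda_2$. Take $\boldsymbol\beta=\mathbf 0$, $v^2=1$ and $\sigma_l^2=0$ for $l\ne k$. Let $\mathrm P^0$ and $\mathrm P^1$ be the laws of the data when $\sigma^2=0$ and $\sigma^2=u$, and let $\omega_0,\omega_1$ be the corresponding values of (2). Then $\omega_0\le u/\rho$ and $\omega_1\le2u/\sqrt m$. For every estimator $T$,*
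$$\mathrm P^0(T>u/2)\le e^{-2m}\quad\Longrightarrow\quad \mathrm P^1(T\le u/2)\ge\tfrac15(m/\rho)^{1/2}.$$

## Appendix B. Theoretical Proofs

### B.1. Proof of Theorem 1

By scaling, assume that $v^2=1$. Put $\lambda_{i,l}=\|\mathbf z_{i,l}\|^2$ and
$$\xi_{i,l}=\mathbf z_{i,l}'\mathbf y_i\big/\{\lambda_{i,l}(1+\sigma_l^2\lambda_{i,l})\}^{1/2}.$$
These variables are independent standard normal, and they are independent of $\tilde v^2$. Write $\xi_i=\xi_{i,k}$.

Let $\varsigma$ be a candidate error variance and $\mathbf t=(t_1,\dots,t_q)$ a vector of candidate variance ratios. After maximization over $\boldsymbol\beta$, minus twice the log-likelihood equals, up to a constant,
$$N\log\varsigma+\sum_{i,l}\log(1+t_l\lambda_{i,l})+\frac{Q(\mathbf t)}\varsigma,\qquad Q(\mathbf t)=\nu\tilde v^2+\sum_{i,l}\xi_{i,l}^2\,\frac{1+\sigma_l^2\lambda_{i,l}}{1+t_l\lambda_{i,l}}. \tag{B.1}$$
A minimizer satisfies $N\hat v^2=Q(\hat{\mathbf t})$. Comparison with the true ratios gives
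$$\nu\tilde v^2\le N\hat v^2\le\Big(\nu\tilde v^2+\sum_{i,l}\xi_{i,l}^2\Big)e^{O(N^{-1}\log N)}.$$

Let $G$ be the event that $\nu|\tilde v^2-1|\le N^{3/4}$ and $\max_{i,l}\xi_{i,l}^2\le(\log N)^2$. By (A.1), $\mathrm P(G^c)$ is eventually smaller than every power of $1/N$. On $G$ we have $\hat v^2=1+O(N^{-1/4})$.

The ratio $\hat t=\hat\sigma^2/\hat v^2$ minimizes (B.1) in $t_k$. Hence, on $G$ and for large $N$,
$$f(\hat t)\le\inf_{t\ge0}f(t)+1,\qquad f(t)=\sum_i\Big\{\log(1+t\lambda_i)+\frac{\xi_i^2}{1+t\lambda_i}\Big\}. \tag{B.2}$$
Up to a constant, $f$ is minus twice the canonical log-likelihood with $d_i=1/\lambda_i$, under $P_0$.

We first prove the lower bound. Put $D=\sum_{i\le j}\log(\lambda_i/\lambda_j)$ and $y=D+(m+1)\log\log N$, so that $y=O(\log N)$. Let $F$ be the event that $\xi_j^2\in[y,y+1]$ and $\xi_i^2\le1$ for all $i\ne j$. Then
$$\mathrm P(F\cap G)\ge c\,y^{-1/2}e^{-y/2}\ge(\log N)^{-C}e^{-D/2}.$$
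On $F$, every $t\le1/(y\lambda_j)$ satisfies $f(t)\ge y/(1+1/y)\ge y-1$. On the other hand,
$$f(y/\lambda_j)\le D+m\log(1+y)+m<y-2$$
for large $N$. By (B.2), $\hat t>1/(y\lambda_j)$ on $F\cap G$. Since $M_\mu=\lambda_j^{-\mu}e^{-D/2}$, the lower bound follows.

We next prove the upper bound. Differentiating (B.1) in $t_k$ shows that $\hat\sigma^2\le\max_i\xi_i^2/\lambda_i$ always. By the Cauchy–Schwarz inequality, the contribution of $G^c$ is negligible compared with $N^{-\mu}\le\lambda_1^{-\mu}$. On $G$ we have $\hat t\le u_*:=2(\log N)^2/\lambda_m$.

Let $1/\lambda_1\le u\le u_*$, so that $R(0,u)\ge1$. By (B.2), the event $G\cap\{\hat t\ge u\}$ implies that the canonical likelihood satisfies $\sup_{t\ge u}L(t)/L(0)\ge e^{-1/2}$. Apply (A.5) with $\gamma=1/\log N$. Since $(1+u\lambda_i)^\gamma$ is bounded,
$$\mathrm P(\hat t\ge u,\,G)\le(\log N)^C\prod_i\max(1,u\lambda_i)^{-1/2}.$$
The function $u^\mu\prod_i\max(1,u\lambda_i)^{-1/2}$ is proportional to $u^{\mu-i/2}$ on $[1/\lambda_i,1/\lambda_{i+1}]$. Its maximum over $(0,1/\lambda_m]$ is therefore attained at $1/\lambda_j$ and equals $M_\mu$. In particular, $M_\mu\ge\lambda_1^{-\mu}$. Its maximum over $(0,u_*]$ is at most $\{2(\log N)^2\}^\mu M_\mu$. Thus
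$$\mathrm E(\hat t^{\,\mu};G)\le\lambda_1^{-\mu}+(\log N)^{C}M_\mu\int_{1/\lambda_1}^{u_*}\frac{du}u .$$
The integral is $O(\log N)$, and $\hat v^2\le2$ on $G$. This proves the upper bound. ∎

### B.2. Proof of Theorem 2

Fix $x\ge2$, and choose
$$m=\lfloor16g(x)\rfloor+1\le17g(x),\qquad \rho=\max\big\{m,\lceil2g(2m)^{1/2}\rceil\big\}.$$
Let $T$ have deviation bound $g$ in a corresponding design. In the notation of Lemma 5,
$$g(2m)\,\omega_0^2\le u^2/4,\qquad g(x)\,\omega_1^2<u^2/4 .$$
Use (4) at level $2m$ under $\mathrm P^0$, and at level $x$ under $\mathrm P^1$. This gives $\mathrm P^0(T>u/2)\le e^{-2m}$ and $\mathrm P^1(T\le u/2)\le e^{-x}$. By Lemma 5, $\rho\ge me^{2x}/25$.

The right side exceeds $m$, because $x\ge2$. Hence $\rho=\lceil2g(2m)^{1/2}\rceil\le3g(2m)^{1/2}$, and
$$g(34g(x))\ge g(2m)\ge\frac{m^2e^{4x}}{75^2}\ge\frac{g(x)^2e^{4x}}{22}.$$

For the last assertion, take $p=0$, $q=1$, $\mathbf z_{i,1}=\mathbf 1$, $n_1=\rho n$ and $n_2=\dots=n_m=n\ge2$. These one-way designs lie in $\mathcal D(1)$, since $\mathbf V=\mathrm{diag}(1/n_i)$ and $\nu\ge N/2$. ∎

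### B.3. Proof of Theorem 3

We first prove (i). Since $r(y)\ge y^2$ and $\log(1+a)\le\sqrt a$, we have, for $y\ge1$,
$$\varphi(2^jy)\le\sqrt3\,r(2^jy)^{-1/4}\le\sqrt3\,r(y)^{-1/8}2^{-j/4}.$$
The right side of (A.8) is therefore at most $4e^{-y/2}+Cg(y)^{-1/16}$, with an absolute constant $C$.

For $x\ge1$, take $y=Ag(16Ax)$. Then $y\ge2x$, and (7) gives $g(y)\ge e^{16x}$. Combining this with (A.7) at $y=2x$, we obtain
$$P_\theta\{(\check s-\theta)^2>16A\,g(16Ax)\,w(\theta)^2\}\le C_0e^{-x},\qquad x\ge1, \tag{B.3}$$
with an absolute constant $C_0$.

Now return to (1). Given $x\ge1$, put $y=x+\log(2C_0+8)$. If $y\le\nu/64$, use (B.3) at level $26By$, and apply Lemma 4(i) with both signs and $J^2=16A\,g(416ABy)$. The total failure probability is at most $2(C_0+4)e^{-y}=e^{-x}$. Outside that event, the squared error is at most $Cg(Cx)\omega^2$. If $y>\nu/64$, the same conclusion follows from Lemma 4(ii), because $y^4\le g(y)$.

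For the converse, apply Theorem 2 to $Cg(Cx)$ and rescale $x$. This gives
$$g(34C^2g(x))\ge e^{4x/C}/(22C),\qquad x\ge2C,$$
which implies (7) for large $A$.

We now prove (ii). Here $d_{\max}:=\max_id_i\le B/\lambda_m\to0$. By (A.2), each $U_i^2$ is bounded away from zero and infinity in probability. By (A.3), $\hat s\ge\min_iU_i^2-d_{\max}$. So, with probability tending to one, $\hat s$ solves the score equation. It is then the average of the $U_i^2-d_i$ with weights proportional to $(\hat s+d_i)^{-2}$. Consequently,
$$\hat s=\|\mathbf U\|^2/m+O_p(d_{\max}). \tag{B.4}$$

We claim that $\check s=\hat s$ with probability tending to one. It suffices to show that $R(s,\hat s)\le\{\Lambda(s)+2\}^2$ for all $s<\hat s$. Take $a_i$ and $R$ at the pair $(s,\hat s)$, and put $\zeta_i=U_i^2/(\hat s+d_i)$. Then
$$2\Lambda(s)=\sum_i\{a_i\zeta_i-\log(1+a_i)\}\ge R\min_i\zeta_i-m\log(1+R).$$
Hence there is $R_0=O_p(1)$ such that $R\le\Lambda(s)^2$ whenever $R\ge R_0$.

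If $R\le R_0$, then $s+d_i\ge\hat s/(1+R_0)$ for all $i$. Uniformly over such $s$, it follows that $a_i=a+o_p(1)$, where $a=R/\sqrt m$. Also $\sum_i\zeta_i=m+o_p(1)$ by (B.4). Using $a-\log(1+a)\ge a^2/\{2(1+a)\}$, we get
$$2\Lambda(s)\ge\frac{R^2}{2(1+R)}-o_p(1)\ge\frac{R-1}2-o_p(1).$$
Thus $R\le4\Lambda(s)+1+o_p(1)$, which proves the claim.

By the claim and (B.4), $\check\sigma^2=\|\tilde{\mathbf b}\|^2/m+O_p(1/\lambda_m)$. Finally, $\tilde b_i=b_{i,k}+O_p(\lambda_m^{-1/2})$ by (C1). ∎

### B.4. Proof of Corollary 1

We first establish the growth of $h$. If $h(x)\le x$, then $e^x=h(h(x))\le x$, which is impossible. So $\Delta(x)=h(x)-x$ is positive. Since $h(e^x)=e^{h(x)}$, we have $\Delta(e^x)\ge e^x\Delta(x)$.

Let $c=\min_{[0,1]}\Delta>0$. By induction, $\Delta\ge c$ on $[0,\infty)$, and then $\Delta(x)\ge cx$ for $x\ge1$. It follows that
$$\log\log h(x)-\log\log x=\Delta(\log\log x)\to\infty .$$
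For large $x$, we therefore have $h(x)\ge x^4$ and $h(x)\le h(h(x^{1/4}))=\exp(x^{1/4})$.

The function $g=\max(h,x^4)$ satisfies (7) with $A=1$, and it equals $h$ for large $x$. Theorem 3(i) gives the deviation bound. The moment bounds follow because $\int_1^\infty h(Cx)^{\mu/2}e^{-x}\,dx<\infty$.

For (ii), suppose that $34g(x)\le h(x)$ for all large $x$. Then $g(34g(x))\le g(h(x))\le e^x/34$ for all large $x$, which contradicts (5). ∎

### B.5. Proof of Theorem 4

Put $y=x+\log28$. If $y\le\nu/64$, take $T_x=\tilde v^2s_{52By}$. Apply (A.9) and Lemma 4(i) with $J=4(52By)^{1/2}$. The squared error is at most $Cx\omega^2$ outside an event of probability at most $28e^{-y}=e^{-x}$.

If $y>\nu/64$, take $T_x=0$. Its squared error is $\sigma^4\le m\omega^2\le64By\,\omega^2$. ∎

### B.6. Proof of Theorem 5

For (i), we have $r(y)=(y+2)^{1/\alpha}$. Use (A.7) at level $52By$ together with Lemma 4. This gives
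$$\mathrm P(\check\sigma^2-\sigma^2>Cy^{1/\alpha}\omega)\le10e^{-y},\qquad y\ge1.$$
The tail bound in (8) follows, and so does $\mathrm E(\check\sigma^2-\sigma^2)_+^2\le C\omega^2$.

For the negative part, note that $\varphi(y)\le Cy^{(1-1/\alpha)/2}$ for $y\ge1$. By (A.8),
$$P_\theta\{\theta-\check s>Jw(\theta)\}\le CJ^{1-1/\alpha},\qquad J\ge4 .$$
Choose $\eta\le1/64$ with $54\sqrt\eta<1/\alpha-3$. For $4\le J\le\sqrt m$, apply Lemma 4(i) with $y=3\log J$. Then $y\le m\le\eta\nu$ and $\varepsilon\le18\sqrt\eta$, so
$$\mathrm P(\sigma^2-\check\sigma^2>3BJ\omega)\le CJ^{1-1/\alpha+54\sqrt\eta}+4J^{-3}.$$
For $J>\sqrt m$ the probability is zero, since $\sigma^2\le\sqrt m\,\omega$. Both exponents are below $-2$, which proves the mean squared error bound.

For (ii), we may assume $\alpha\le1$, after enlarging $C$. Use the one-way designs of Section B.2, with $n$ so large that $m\le\eta\nu$. Take $\rho=\lceil C'm^{1/\alpha}\rceil$, where $C'$ is large in terms of $C$ and $\alpha$.

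If an estimator $T$ satisfies (8), then
$$\mathrm P^0(T>u/2)\le C\exp\{-(\rho/2)^\alpha/C\}\le e^{-2m},\qquad \mathrm P^1(T\le u/2)\le\frac{4C\omega_1^2}{u^2}\le\frac{16C}m .$$
Lemma 5 gives $\rho\ge m^3/(80C)^2$. This is false for large $m$, because $1/\alpha<3$. ∎

## Appendix C. Proofs of Auxiliary Lemmas

### C.1. Proof of Lemma 1

Since $u+d_i=(s+d_i)(1+a_i)$, the $i$th factor of $p_s^\gamma p_u^{1-\gamma}$ equals $(1+a_i)^{\gamma/2}(1+\gamma a_i)^{-1/2}$ times the centered normal density with variance $(u+d_i)/(1+\gamma a_i)$. This proves the first assertion.

Next, $\psi_\gamma(0)=0$ and
$$\psi_\gamma'(a)=\frac{\gamma(1-\gamma)a}{(1+\gamma a)(1+a)}. \tag{C.1}$$
Because $\psi_\gamma'(a)/a$ decreases, the function $t\mapsto\psi_\gamma(\sqrt t)$ is concave, and hence subadditive. So $\sum_i\psi_\gamma(a_i)\ge\psi_\gamma(R)$, which is the first inequality.

Finally, $\psi_{1/2}'(a)\ge a/\{4(1+a)^3\}$. Integration gives $\psi_{1/2}(a)\ge a^2/\{8(1+a)^2\}$, and the second inequality follows. ∎

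### C.2. Proof of Lemma 2

Under $P_t$, the score $S(t)$ has mean zero and variance $1/\{2w(t)^2\}$. Its positive and negative parts therefore satisfy
$$E_tS(t)_+=E_tS(t)_-\le1/\{2w(t)\}. \tag{C.2}$$
Note also that $S(t)$ increases in each $U_i^2$.

For (A.4), put $F(t)=\{L(t)/L(u)\}^\gamma$. Since $F'=\gamma FS$,
$$\sup_{t\le s}F(t)\le F(s)+\gamma\int_0^sF(t)S(t)_-\,dt .$$
Apply Lemma 1 to the pair $(t,u)$. The tilted variances are at least $t+d_i$, so monotonicity and (C.2) give
$$E_u\{F(t)S(t)_-\}\le e^{-H_\gamma(t,u)}/\{2w(t)\}.$$
Take $a_i$ and $R$ at the pair $(t,u)$, so that $R\ge1$. By (C.1),
$$-\partial_tH_\gamma(t,u)=\frac{\gamma(1-\gamma)}{2(u-t)}\sum_i\frac{a_i^2}{1+\gamma a_i}\ge\frac{\gamma(1-\gamma)R}{2w(t)(1+\gamma R)}\ge\frac\gamma{6w(t)}.$$
The integral term thus has expectation at most
$$3\int_0^s\partial_te^{-H_\gamma(t,u)}\,dt\le3e^{-H_\gamma(s,u)}.$$
Adding $E_uF(s)=e^{-H_\gamma(s,u)}$ proves (A.4).

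For (A.5), put $F(t)=\{L(t)/L(s)\}^{1-\gamma}$. For the pair $(s,t)$, the tilted variances are at most $t+d_i$. The same argument, now with $S(t)_+$, gives for every $u\ge s$
$$E_s\sup_{t\ge u}F(t)\le e^{-H_\gamma(s,u)}+(1-\gamma)\int_u^\infty\frac{e^{-H_\gamma(s,t)}}{2w(t)}\,dt. \tag{C.3}$$
If $R(s,t)\ge1$, then $K(s,t)\ge1/2$, and
$$\partial_tH_\gamma(s,t)=\frac{\gamma(1-\gamma)}{2(t-s)}\sum_i\frac{a_i^2}{(1+\gamma a_i)(1+a_i)}\ge\frac{\gamma(1-\gamma)K(s,t)}{2w(t)}\ge\frac{\gamma(1-\gamma)}{4w(t)}.$$
When $R(s,u)\ge1$, the second term of (C.3) is therefore at most $(2/\gamma)e^{-H_\gamma(s,u)}$. This proves (A.5).

For (A.6), take $u=s$ and $\gamma=1/2$ in (C.3). Since $w$ increases, the interval $[s,s+w(s)]$ contributes at most $1/4$. The rest of the integral contributes at most $4$, by the preceding bound. ∎

### C.3. Proof of Lemma 3

Define the events
$$F_+=\{\hat s>\theta,\ \Lambda(\theta)>y\},\qquad F_-=\{\Lambda(s)\le y\text{ for some }0\le s<\theta-4\sqrt y\,w(\theta)\}.$$
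By (A.6) and Markov's inequality, $P_\theta(F_+)\le6e^{-y/2}$.

Put $s_*=\theta-4\sqrt y\,w(\theta)$. If $s_*\le0$, then $F_-$ is empty. Otherwise $R(s_*,\theta)\ge K(s_*,\theta)=4\sqrt y$, and $F_-$ implies $\sup_{t\le s_*}L(t)/L(\theta)\ge e^{-y}$. Lemma 1 and (A.4) with $\gamma=1/2$ give
$$P_\theta(F_-)\le4e^{y/2}e^{-y}=4e^{-y/2}.$$

Outside $F_+$, either $\hat s\le\theta$ or $\Lambda(\theta)\le y$. In both cases, $s_y\le\theta$ and $\check s\le\theta+r(y)w(\theta)$. Outside $F_-$, we have $s_y\ge s_*$. This proves (A.7) and (A.9).

It remains to prove (A.8). Suppose that $\check s<s_*$ and that $F_-$ does not occur. Then $\hat s\ge s_*$, so some $s$ satisfies $s+w(s)r(\Lambda(s))<s_*$. This $s$ has $\Lambda(s)>y$ and $R(s,\theta)>r(\Lambda(s))$. Choose $j\ge0$ with $y_j<\Lambda(s)\le2y_j$, where $y_j=2^jy$. Then
$$R(s,\theta)>r(y_j),\qquad L(s)/L(\theta)\ge e^{-2y_j}. \tag{C.4}$$

Fix $j$ and write $r_j=r(y_j)\ge1$. If $R(0,\theta)\le r_j$, then (C.4) is impossible. Otherwise there is a nonrandom point $t_j<\theta$ with $R(t_j,\theta)=r_j$, and (C.4) forces $s\le t_j$.

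Take $\gamma=1/\{2y_j+\log(1+r_j)\}\le1/2$. By (A.4) and Lemma 1, the probability that some $s$ satisfies (C.4) is at most
$$4e^{2\gamma y_j}(1+r_j)^{\gamma/2}(\gamma r_j)^{-1/2}\le4e\,\varphi(y_j).$$
Summing over $j$ and adding $P_\theta(F_-)$ proves (A.8). ∎

### C.4. Proof of Lemma 4

Order the $d_i$ increasingly. By (C1) and Weyl's monotonicity theorem, $d_i\le B/\lambda_i$. Hence $v^2w(\theta)\le B\omega$.

For (i), put $\delta=4(y/\nu)^{1/2}\le1/2$ and
$$G=\big\{|\kappa-1|\le\delta,\ \big|\|\boldsymbol\xi\|^2-m\big|\le2\sqrt{my}+2y\big\}.$$
By (A.1), $\mathrm P(G^c)\le4e^{-y}$. Given $\kappa$, the logarithm of the density of $\mathbf U$ with respect to $P_\theta$ is
$$\frac m2\Big(\log\kappa-\frac{\kappa-1}\kappa\Big)-\frac{\kappa-1}{2\kappa}\big(\|\boldsymbol\xi\|^2-m\big).$$
Since $\log\kappa\le\kappa-1$, on $G$ this is at most
$$m\delta^2+\delta(2\sqrt{my}+2y)=\varepsilon y.$$
Therefore $\mathrm P(\mathbf U\in F,\,G)\le e^{\varepsilon y}P_\theta(F)$ for every Borel set $F$.

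Take $F=\{\pm(\Phi-\theta)>Jw(\theta)\}$, and note that $\theta\le\sqrt m\,w(\theta)$. If $G$ occurs and $\mathbf U\notin F$, then
$$\pm(\tilde v^2\Phi-\sigma^2)=\pm v^2\{\kappa(\Phi-\theta)+(\kappa-1)\theta\}\le(2J+\delta\sqrt m)\,B\omega .$$
This proves (i).

For (ii), condition (C2) gives
$$\frac{\sigma^2+v^2/\lambda_m}\omega\le\sum_i\frac{\sigma^2+v^2/\lambda_m}{\sigma^2+v^2/\lambda_i}\le\sum_i\frac{\lambda_i}{\lambda_m}\le B\nu\le64By .$$
Consequently, $\sigma^2\le64By\,\omega$ and
$$0\le\tilde v^2\Phi\le\|\tilde{\mathbf b}\|^2\le64B^2y\,\omega\,\|\boldsymbol\xi\|^2 .$$
By (A.1), $\|\boldsymbol\xi\|^2\le2m+3y\le131By$ with probability at least $1-e^{-y}$. Since $y>1/64$, assertion (ii) follows. ∎

### C.5. Proof of Lemma 5

The bounds on $\omega_0$ and $\omega_1$ follow from
$$u^2/\omega_0^2=\rho^2+m-1,\qquad u^2/\omega_1^2=\frac{\rho^2}{(1+\rho)^2}+\frac{m-1}4\ge\frac m4 .$$

Under $\mathrm P^1$, the variables $\xi_i=\mathbf z_{i,k}'\mathbf y_i/\{\lambda_i(1+u\lambda_i)\}^{1/2}$ are independent standard normal. The likelihood ratio of the full data is
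$$\frac{d\mathrm P^1}{d\mathrm P^0}=(1+\rho)^{-1/2}\,2^{-(m-1)/2}\exp\Big\{\frac12\Big(\rho\xi_1^2+\sum_{i\ge2}\xi_i^2\Big)\Big\}.$$

Let $F=\{\xi_1^2\le m/\rho,\ \sum_{i\ge2}\xi_i^2\le2m\}$. The standard normal density exceeds $0.24$ on $[-1,1]$, and $m/\rho\le1$. Independence and Markov's inequality therefore give
$$\mathrm P^1(F)\ge0.24\,(m/\rho)^{1/2}.$$
On $F$, the likelihood ratio is at most $\rho^{-1/2}e^{3m/2}$. If $\mathrm P^0(T>u/2)\le e^{-2m}$, it follows that
$$\mathrm P^1(T\le u/2)\ge\mathrm P^1(F)-\mathrm P^1(F,\ T>u/2)\ge\rho^{-1/2}\big(0.24\sqrt m-e^{-m/2}\big).$$
For $m\ge16$, the right side is at least $\frac15(m/\rho)^{1/2}$. ∎
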